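\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lb}{\underline{\lambda}}
\newcommand{\lav}{\lambda_{\mathrm{av}}}
\newcommand{\Vcl}{V_{\mathrm{CL}}}
\newcommand{\Vev}{V_{\mathrm{ev}}}
\newcommand{\Vbar}{V_{\mathrm{bar}}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Sharp limits to the upward potential of a catastrophe insurer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how much shareholders can gain when claims arrive according to a Cox process with observable shot-noise intensity. Albrecher, Azcue and Muler found such gains numerically. For every safety loading we determine the supremum of the ratio between the optimal dividend value and its Cram\'er--Lundberg counterpart with averaged intensity. We then compare with a Cram\'er--Lundberg insurer who suffers the same catastrophes but settles each one at once. When the decay rate of the intensity tends to infinity and the law of the loss per catastrophe is fixed, the ratio is asymptotically at most $e$. This follows from an explicit inequality for every decay rate. An example with exponential claims, Pareto shots, and small loading and discount rate shows that $e$ cannot be lowered. In the same limit, starting from zero surplus and baseline intensity, the best constant barrier earns at least the fraction $1/e$ of the optimum, and this is sharp as well.
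\end{abstract}

\section{Introduction}

The valuation of an insurance portfolio by its expected discounted dividends until ruin goes back to de Finetti \cite{dF}. For the Cram\'er--Lundberg process an optimal strategy is of band type, see Gerber \cite{Ger} and Azcue \& Muler \cite{AM05,AM14}. Catastrophes produce clusters of claims that are reported over time, and a common model for this is the Cox process with shot-noise intensity, see Dassios \& Jang \cite{DJ} and Albrecher \& Asmussen \cite{AA}. Albrecher, Azcue \& Muler \cite{AAM} characterized the optimal dividend value in that model and gave a method to compute it. In all their examples it exceeds the value of the Cram\'er--Lundberg portfolio with the same average intensity. They speak of an upward potential for the shareholders and relate it to the possibility of adapting dividends to the observed intensity. Their later work \cite{AAM25} reports a similar effect in the presence of a climate tipping point. In both papers the size of the effect is assessed numerically.

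In this paper we determine how large the upward potential can be. We first use the benchmark of \cite{AAM}. For a safety loading $\eta\le 2/(e-2)\approx2.78$, the supremum of the ratio of the two values is $\frac4e(1+1/\eta)^2$, and there is a second formula for larger loadings. However, this supremum is approached when catastrophes are very rare, by a strategy that never looks at the intensity. So it says little about what can be gained by reacting to a catastrophe.

To isolate that gain we use a second benchmark, the \emph{event model}. It has the same catastrophes and the same claims, but each claim is paid at the moment its catastrophe occurs. This compound Poisson model was used to bound ruin probabilities in \cite{AA}, and it is a case of the subordinated model of Selch \& Scherer \cite{SS} and Klinge \& Schmeck \cite{KS}. If the decay rate $d$ of the intensity grows while the law of the number of claims per catastrophe stays fixed, all settlement delays tend to zero. The dividend values need not approach each other, because the shot-noise insurer can still act between a catastrophe and its claims. Our main result is that in this limit the advantage is at most a factor $e$, for all claim and shot distributions, and that no smaller constant works. For zero initial surplus and baseline intensity, $e$ is also the largest factor by which the two-dimensional strategies of \cite{AAM} can beat the best constant barrier in this limit.

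Advance information about jumps has been studied in other control problems, see Bank \& Besslich \cite{BB} for irreversible investment with a jump sensor and Ernst \& Rogers \cite{ER} for portfolio choice. Our bound is distribution-free and in that respect resembles a prophet inequality; for such inequalities for random walks see Kleer, van Leeuwaarden \& Noordenbos \cite{KLN} and the references there. These compare a stopping rule with the overall maximum. The process that arises here is centred and killed at ruin, and its expected maximum is infinite. We prove a sharp inequality for an observer who sees only the current jump before it takes effect. The tools are standard: scale functions, level crossings and busy periods. To our knowledge the inequality itself is new.

The paper is organized as follows. Section \ref{s:model} describes the model and the two benchmarks, and Section \ref{s:basic} gives two bounds for the classical problem. Section \ref{s:av} treats the averaged benchmark. Section \ref{s:stop} contains the stopping inequality, which Section \ref{s:ev} turns into the upper bound for the event benchmark. Section \ref{s:ex} gives the extremal example and the consequence for barrier strategies. Section \ref{s:con} concludes. The proofs are collected in the appendix.

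\section{The model}\label{s:model}

As in \cite{AAM}, the free surplus and the claim intensity are
\[
X_t=x+pt-\sum_{j=1}^{N_t}U_j,\qquad
\lambda_t=\lb+e^{-dt}(\lambda-\lb)+\sum_{T_i\le t}Y_i\,e^{-d(t-T_i)} .
\]
Here $x\ge0$, $\lambda\ge\lb>0$, and $N$ is a Cox process with intensity $\lambda_t$. The catastrophe times $T_i$ form a Poisson process of rate $\beta$. The claims $U_j$ and the shots $Y_i$ are independent i.i.d.\ sequences of positive random variables with finite means, independent of the catastrophe times, and the claim sizes are independent of $N$. For a safety loading $\eta>0$ we put
\[
\lav=\lb+\frac{\beta\,\E Y_1}{d},\quad m=\lav\E U_1,\quad p=(1+\eta)m,\quad
\mu=p-m,\quad \theta=\frac\mu p=\frac{\eta}{1+\eta}.
\]
A dividend strategy $L$ is non-negative, non-decreasing, c\`adl\`ag and adapted to the filtration generated by the claims and the intensity. It satisfies $L_t\le X_t$ before the ruin time $\tau^L=\inf\{t:X_t-L_{t-}<0\}$. Ruin can only be caused by a claim, and nothing is paid from $\tau^L$ on. For a discount rate $q>0$,
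\[
J(L;x,\lambda)=\E\int_{[0,\tau^L)}e^{-qt}\,dL_t,\qquad V(x,\lambda)=\sup_LJ(L;x,\lambda).
\]
Since $L_t\le x+pt$, we have $V(x,\lambda)\le x+p/q$.

We will use the cluster description of the claims. Baseline claims arrive at rate $\lb$. Given $Z_i:=Y_i/d$, catastrophe $i$ causes a Poisson$(Z_i)$ number of claims, which arrive after independent exponential delays of rate $d$. If $\lambda>\lb$, the initial excess causes a further independent Poisson family of claims. We call a baseline claim or a catastrophe an \emph{event}, and the sum of its claims the \emph{event loss}. Baseline claims have delay zero. Let $A_t$ be the sum of the losses of all events up to time $t$. Then $A$ is a compound Poisson process with $\E A_1=m$.

The two benchmarks are classical dividend problems with the same $p$ and $q$:
\begin{itemize}
\item $\Vcl(x)$ is the optimal value when the claims $U_j$ arrive at the constant rate $\lav$.
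\item $\Vev(x)$ is the optimal value for the surplus process $x+pt-A_t$.
\end{itemize}
\emph{Whenever we let $d\to\infty$ in Sections \ref{s:ev} and \ref{s:ex}, we keep $\lb,\beta,\eta,q$ and the laws of $U_1$ and $Z_1$ fixed.} Then $p$, $\Vcl$ and $\Vev$ do not depend on $d$.

\section{Basic results}\label{s:basic}

In this section $v$ is the optimal value function of a Cram\'er--Lundberg model with premium rate $p$ and finite L\'evy measure $\nu$, where $\int y\,\nu(dy)=m<p$. Put
\[
\bar\nu(y)=\nu((y,\infty)),\qquad k(y)=q+\bar\nu(y),\qquad G(y)=\int_0^yk(z)\,dz .
\]
Note that
\begin{equation}\label{eq:G}
p-G(y)\ge\mu-qy .
\end{equation}
After an integration by parts, the supersolution inequalities of the Hamilton--Jacobi--Bellman equation read
\begin{equation}\label{eq:HJB}
u'(x)\ge1,\qquad p\,u'(x)\le k(x)u(0)+\int_0^xk(y)\,u'(x-y)\,dy .
\end{equation}
We use three known facts, see \cite{Ger,AM05,AM14}.
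\begin{itemize}
\item[(C1)] The function $v$ is locally Lipschitz and satisfies \eqref{eq:HJB} almost everywhere.
\item[(C2)] If $u\ge0$ is continuously differentiable on $[0,\infty)$ and satisfies \eqref{eq:HJB}, then $v\le u$.
\item[(C3)] A band strategy is optimal. In particular, a barrier strategy attains $v(0)$.
\end{itemize}
No growth condition is needed in (C2). With $u=0$ on $(-\infty,0)$, the discounted value of $u$ at the controlled surplus plus the discounted dividends is a supermartingale, and the first term is non-negative.

We call $R_t=x+pt-\sum_{s_i\le t}\xi_i$ a \emph{centred process} if the sum is a compound Poisson process whose L\'evy measure $\Pi$ on $(0,\infty)$ satisfies
\[
\int_0^\infty\bar\Pi(y)\,dy=p,\qquad S:=\int_0^\infty y\,\bar\Pi(y)\,dy=\frac12\int y^2\,\Pi(dy)<\infty .
\]
Its scale function $W$ vanishes on $(-\infty,0)$ and solves $pW=1+\bar\Pi*W$ on $[0,\infty)$. Thus $pW$ is the renewal function of the density $\bar\Pi/p$, counting the renewal at $0$.

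Let $B\le p/q$ solve $G(B)=p$. Then $\bar\Pi_*=k\,I_{[0,B)}$ defines a centred process, whose constant and scale function we denote by $S_*$ and $W_*$. It is obtained by capping the claims at $B$ and replacing discounting by additional claims of size $B$ at rate $q$. The next two results are proved in Appendix \ref{a:basic}.

\begin{proposition}\label{p:low}
We have $v(x)\ge S_*W_*(x)$ for all $x\ge0$.
\end{proposition}

\begin{proposition}\label{p:up}
Let $\tilde k\le k$ be completely monotone with $\int_0^\infty\tilde k(y)\,dy=p$. Then $v(0)\le\frac1p\int_0^\infty y\,\tilde k(y)\,dy$. In particular, if $\bar\nu$ is completely monotone, then
\begin{equation}\label{eq:up}
v(0)\le\frac1p\Big(\frac12\int y^2\,\nu(dy)+\frac{\mu^2}{q}\Big).
\end{equation}
\end{proposition}

\section{Comparison with the averaged model}\label{s:av}

If $\theta\le2/e$, put $\kappa=e\theta^2/4$. If $\theta>2/e$, let $\kappa$ be the solution of $\kappa(1-\log\kappa)=\theta$ in $(1/e,1)$. The proofs for this section are in Appendix \ref{a:av}.

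\begin{proposition}\label{p:kappa}
In the setting of Section \ref{s:basic}, $v(x)\ge x+\kappa p/q$ for all $x\ge0$. For given $p$, $m$ and $q$, the infimum of $v(0)$ over $\nu$ equals $\kappa p/q$.
\end{proposition}

This identifies the largest possible outcome of the comparison made in \cite[Sec.~8]{AAM}.

\begin{theorem}\label{t:av}
Fix $\eta>0$ and $q>0$. The supremum of $V(x,\lav)/\Vcl(x)$ over $x\ge0$ and over all remaining parameters and distributions equals $1/\kappa$.
\end{theorem}

For the loading $\eta=0.2$ of \cite[Sec.~8.1]{AAM}, the supremum is $144/e\approx53$. In the portfolios that approach it, the insurer pays out all premiums as they arrive and is unlikely to meet a claim during a time of order $1/q$. The event model removes this source of gain, since it has the same catastrophes.

\section{A stopping inequality}\label{s:stop}

Let $R$ be a centred process started at $x\ge0$, and let $K_0=\min\{i:R_{s_i}<0\}$, which is finite almost surely. Let $(\mathcal G_i)$ be a filtration such that $(s_i,\xi_i)$ is $\mathcal G_i$-measurable and all later interarrival times and jump sizes are independent of $\mathcal G_i$. A \emph{stopping rule} is a $(\mathcal G_i)$-stopping time $K$ with $1\le K\le K_0$. Its reward is $R_{s_K-}$. In other words, one may look at a claim and then leave with the surplus held just before it. The proofs for this section are in Appendix \ref{a:stop}.

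\begin{theorem}\label{t:stop}
For every centred process, every $x\ge0$ and every stopping rule,
\[
\E_x R_{s_K-}\le e\,S\,W(x).
\]
\end{theorem}

For $x=0$ and bounded $K$, optional stopping gives $\E_0R_{s_K-}=\E_0\xi_K$. By Fatou's lemma we get $\E_0\xi_K\le eS/p$ for every rule. Since $S/p$ is the expected deficit at ruin from zero, the selected claim is on average at most $e$ times that deficit.

A \emph{threshold rule} has the form $K=\min\{i:R_{s_i-}<\psi(\xi_i)\}$ with a measurable function $\psi$ satisfying $\psi(y)\ge y$.

\begin{theorem}\label{t:sharp}
(1) For every centred process, $\E_0\xi_{K_0}=2S/p$.

(2) Let $\bar\Pi(y)=(1+y)^{-2-\alpha}$ with $\alpha>0$. As $\alpha\downarrow0$, the supremum of $(p/S)\,\E_0\xi_K$ over threshold rules tends to $e$. Hence the constant in Theorem \ref{t:stop} cannot be lowered.
\end{theorem}

\section{Comparison with the event model}\label{s:ev}

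We can now state the main upper bound, which is proved in Appendix \ref{a:ev}. It needs no assumptions beyond those of Section \ref{s:model}.

\begin{theorem}\label{t:main}
For $0<\varepsilon<1$, let
\[
\delta=\frac{p}{\varepsilon d}\,\log\Big(1+\frac{2(1+\eta)}{\varepsilon\eta^2}\Big).
\]
Then for all $x\ge0$ and $\lambda\ge\lb$,
\[
V(x,\lambda)\le e\,\frac{1+\varepsilon}{1-\varepsilon}\,\Vev(x+\delta).
\]
\end{theorem}

The proof also covers an insurer who learns the sizes and arrival times of all claims of a catastrophe when it occurs.

\begin{corollary}\label{c:main}
With the law of $Z_1$ fixed,
\[
\limsup_{d\to\infty}\ \sup_{x\ge0,\ \lambda\ge\lb}\ \frac{V(x,\lambda)}{\Vev(x)}\le e .
\]
\end{corollary}

\begin{remark}\normalfont
The additional capital $\delta$ cannot simply be dropped. Let $U_1$ and $Z_1$ be exponential and take $\lb=\eta=q$. The event losses then have a completely monotone tail, so by \eqref{eq:up} the value $\Vev(0)$ stays bounded as $q\to0$. On the other hand, paying out all premiums gives $\liminf_{d\to0}V(0,\lb)\ge p/(2q)$.
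\end{remark}

\section{An extremal example}\label{s:ex}

The constant $e$ cannot be improved, even for exponential claims. The proofs for this section are in Appendix \ref{a:ex}.

\begin{theorem}\label{t:ex}
Let $\gamma>0$ and $\lb=\beta=1$. There are an exponential law for $U_1$, a Pareto law for $Z_1$ and constants $\eta,q>0$ such that
\[
V(0,\lb)>(e-\gamma)\,\Vev(0)\qquad\text{for every }d>0 .
\]
With an exponential law for $Z_1$, the same statement holds with $2$ in place of $e$.
\end{theorem}

The second statement concerns the family of \cite[Sec.~8.1]{AAM}. Even there, an arbitrarily short settlement delay can nearly double the value.

These results also compare strategies within the shot-noise model itself. Let $L^b_t=(\sup_{s\le t}X_s-b)^+$ be the strategy with constant barrier $b$, and put
\[
\Vbar=\sup_{b\ge0}J(L^b;0,\lb).
\]
A classical band strategy started from zero never passes its lowest barrier, so $\Vbar$ is also the best value among band strategies that ignore the intensity.

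\begin{theorem}\label{t:bar}
With the law of $Z_1$ fixed, $\Vbar\to\Vev(0)$ as $d\to\infty$. Consequently
\[
\liminf_{d\to\infty}\frac{\Vbar}{V(0,\lb)}\ge\frac1e .
\]
For every $\gamma>0$ there is a portfolio with exponential claims for which this ratio is below $1/e+\gamma$ for all large $d$.
\end{theorem}

\section{Conclusion and Outlook}\label{s:con}

We have found the exact limits of the upward potential observed in \cite{AAM} for two benchmarks. Against the averaged model the largest factor is $1/\kappa$, which is unbounded for small loadings. Against the event model, in the limit of fast settlement, it is $e$. In that limit an insurer who starts from zero with the best constant barrier can lose almost $1-1/e\approx63\%$ of the attainable value, and no more.

In our example the gain comes from distributing the surplus after a catastrophe is known and before its claims arrive. This gives a quantitative reason to study regulatory limits on such payments, a direction suggested in \cite[Sec.~9]{AAM}.

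Some questions remain. Our example needs small $\eta$ and $q$, and we have not found the best constant in Corollary \ref{c:main} for a prescribed loading. Theorem \ref{t:bar} is asymptotic in $d$, and we do not know whether the fraction $1/e$ is guaranteed for every $d$. We have also not treated an insurer who has to estimate the intensity from the claims.

\appendix
\section{Appendices}

\subsection{Proofs of Section \ref{s:basic}}\label{a:basic}

\pf{Proposition \ref{p:low}}
For $x\ge B$, the relations $G(B)=p$ and $v'\ge1$ give
\[
pv(x)-\int_0^Bk(y)v(x-y)\,dy=\int_0^Bk(y)\big(v(x)-v(x-y)\big)\,dy\ge S_* .
\]
By (C1), the locally Lipschitz function $pv-k*v$ is non-increasing. It is at least $S_*$ at $B$, hence also on $[0,B]$. So $pv\ge S_*+\bar\Pi_**v$ on $[0,\infty)$. Iterating this inequality and using $v\ge0$ gives $v\ge S_*W_*$. \eop

\pf{Proposition \ref{p:up}}
We may assume that $\tilde S=\int y\,\tilde k(y)\,dy$ is finite. Let $\widetilde W$ solve $p\widetilde W=1+\tilde k*\widetilde W$. It is continuously differentiable, since $\tilde k$ is bounded and continuous. The density $\tilde k/p$ is a mixture of exponential densities and so has a decreasing failure rate. The renewal function of such a law is concave (Brown \cite{Br}). By the elementary renewal theorem, $\widetilde W'\ge1/\tilde S$. Thus $u=\tilde S\widetilde W$ satisfies $u'\ge1$ and
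\[
pu'=\tilde k\,u(0)+\tilde k*u'\le k\,u(0)+k*u' .
\]
By (C2), $v(0)\le u(0)=\tilde S/p$. For \eqref{eq:up}, take $\tilde k(y)=\bar\nu(y)+qe^{-qy/\mu}$. \eop

\subsection{Proofs of Section \ref{s:av}}\label{a:av}

\pf{Proposition \ref{p:kappa}}
Write $c=v(0)$ and $z=qc/p\in(0,1]$. Since $v(x)\ge x+c$, the inequality follows from $z\ge\kappa$.

For $a>0$ let $H_a(b)=\int_0^be^{y/a}k(y)\,dy$, and define $t=t(a)>0$ by $H_a(at)=p$. Let $0\le s\le t$ and $b=as$. Multiplying the second inequality in \eqref{eq:HJB} by $e^{x/a}$ and integrating over $[0,b]$ gives
\[
\int_0^be^{x/a}\big(p-H_a(b-x)\big)v'(x)\,dx\le c\,H_a(b).
\]
Here $p-H_a(b-x)\ge0$, so we may replace $v'$ by $1$. Since $\int_0^be^{x/a}H_a(b-x)\,dx=a\big(e^sG(b)-H_a(b)\big)$, we obtain
\begin{equation}\label{eq:k1}
ae^s\big(p-G(as)\big)\le ap+(c-a)H_a(as),\qquad 0\le s\le t(a).
\end{equation}
For $s=t$, this and \eqref{eq:G} give $\mu\le qat+(pc/a)e^{-t}$.

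The function $a\mapsto a^2te^t$ is continuous. It tends to infinity as $a\to\infty$, because $at\to B$. It tends to zero as $a\to0$, because $qa(e^t-1)\le p$. So we can choose $a$ with $a^2te^t=pc/q$. The two terms in the bound for $\mu$ are then equal, and
\[
\mu\le2\sqrt{pqc\,te^{-t}}\le2\sqrt{pqc/e}.
\]
Hence $z\ge e\theta^2/4$, which settles the case $\theta\le2/e$.

If $\theta>2/e$, the last bound shows that $l:=\log(1/z)\in[0,1)$. Take $a=c$ and $t=t(c)$. Then \eqref{eq:k1} says that $G(cs)\ge p(1-e^{-s})$ for $s\le t$. If $l\le t$, the choice $s=l$ and \eqref{eq:G} give $\theta\le z(1+l)$. If $t<l$, we integrate by parts:
\[
p=H_c(ct)=e^tG(ct)-\int_0^te^sG(cs)\,ds\le e^tG(ct)-p(e^t-1-t).
\]
So $p-G(ct)\le pte^{-t}$, and \eqref{eq:G} gives $\theta\le te^{-t}+zt\le2zl\le z(1+l)$. In both cases $\theta\le z(1-\log z)$. The right side increases on $(0,1]$, so $z\ge\kappa$.

For sharpness, let $(p_1,c_1)=(e\mu/2,\ \mu/(2q))$ if $\theta\le2/e$, and $(p_1,c_1)=(p,\ \kappa p/q)$ otherwise. In both cases
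\[
qc_1<p_1\le p,\qquad qc_1\Big(1+\log\frac{p_1}{qc_1}\Big)=\mu,\qquad \frac{p_1c_1}{p}=\frac{\kappa p}{q}.
\]
For $n\ge1$ define
\begin{align*}
\bar\nu(y)&=\Big(\frac{p_1}{c_1}e^{-y/c_1}-q\Big)^++(p-p_1)ne^{-ny},\\
\tilde k(y)&=\frac{p_1}{c_1}e^{-y/c_1}+(p-p_1)ne^{-ny}.
\end{align*}
Then $\int\bar\nu=(p_1-\mu)+(p-p_1)=m$, $\int\tilde k=p$ and $\tilde k\le k$. Proposition \ref{p:up} gives $v(0)\le\kappa p/q+1/n$. \eop

\pf{Theorem \ref{t:av}}
By Proposition \ref{p:kappa}, $\Vcl(x)\ge\kappa(x+p/q)\ge\kappa V(x,\lav)$. Conversely, choose $\lav$ and the claim law so that $\Vcl(0)$ is close to $\kappa p/q$. For any $\lb<\lav$, $\beta$ and $d$, the deterministic shots $Y_i=d(\lav-\lb)/\beta$ produce this average intensity. Starting from $\lav$, the probability of no claim up to time $t$ is at least $e^{-\lav/d-(\lb+\beta)t}$. Paying out all premiums therefore gives
\[
V(0,\lav)\ge \frac{p\,e^{-\lav/d}}{q+\lb+\beta},
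\]
which tends to $p/q$ as $\lb,\beta\to0$ and $d\to\infty$. \eop

\subsection{Proofs of Section \ref{s:stop}}\label{a:stop}

Let $\tau_0=s_{K_0}$. We use two standard identities for a centred process \cite[Thm.~8.1 and Cor.~8.8]{Kyp}. For $x\ge0$ and measurable $f\ge0$,
\begin{gather}
\Prob_0(R\text{ reaches }x\text{ before }\tau_0)=\frac1{pW(x)},\label{eq:exit}\\
\E_x\int_0^{\tau_0}f(R_t)\,dt=\int_0^\infty f(z)\big(W(x)-W(x-z)\big)\,dz.\label{eq:pot}
\end{gather}
Let $R_0=0$ and let $\tau\le\tau_0$ be a stopping time. By \eqref{eq:pot} and the strong Markov property at $\tau$, the expected occupation measure of $R$ before $\tau$ has the density
\begin{equation}\label{eq:g}
g(z)=\frac1p-\E\big[W(R_\tau)-W(R_\tau-z)\big],\qquad z>0 .
\end{equation}
In particular, $g$ is non-increasing and $0\le g\le1/p$. The constant $e$ comes from the following property of non-increasing functions.

\begin{lemma}\label{l:e}
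Let $f:[0,\infty)\to[0,1]$ be non-increasing and right-continuous, with $f(0)>0$ and $f(\infty)=0$. There is a continuous function $\ell$ with $0\le\ell(w)<w$ for $w>0$ such that, for all $y>0$,
\[
\int_0^\infty\Big[f(\ell(w))-f(\ell(w)+y)\,I_{\{\ell(w)+y<w\}}\Big]dw\le e\,y .
\]
\end{lemma}

\pf{Lemma \ref{l:e}}
Define $r(w)\in[0,1]$ by $r(w)e^{1-r(w)}=f(w)$. Then $r$ is non-increasing and right-continuous. Put
\[
\varphi(w)=\int_0^wr(z)\,dz,\qquad \ell(w)=w-\varphi(w),\qquad w_y=\sup\{w:\varphi(w)\le y\}\le\infty .
\]
We have $\ell(w)+y<w$ if and only if $w>w_y$. So the integrand equals
\begin{equation}\label{eq:split}
f(w)I_{\{w\le w_y\}}+\Big[f(\ell(w))-f\big(w\wedge(\ell(w)+y)\big)\Big].
\end{equation}
For $0<s<1$ let $b_s=\inf\{w:r(w)\le s\}$. Then $r(w)>s$ if and only if $w<b_s$, and
\[
f(w)=\int_0^1(1-s)e^{1-s}I_{\{w<b_s\}}\,ds .
\]
The integral of the bracket in \eqref{eq:split} is therefore $\int_0^1(1-s)e^{1-s}|E_s|\,ds$, where
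\[
E_s=\{w\ge b_s:\ b_s-y\le\ell(w)<b_s\}.
\]
On $[b_s,\infty)$ we have $\ell'\ge1-s$ and $\ell\ge b_s-\varphi(b_s)$. Hence
\[
(1-s)|E_s|\le y\wedge\varphi(b_s)=\int_0^{w_y}r(w)I_{\{r(w)>s\}}\,dw .
\]
Integrating against $e^{1-s}ds$ shows that the bracket contributes at most $\int_0^{w_y}r\,(e-e^{1-r})\,dw$. The first term of \eqref{eq:split} contributes $\int_0^{w_y}r\,e^{1-r}dw$. The sum is $e\,\varphi(w_y)\le ey$. \eop

\pf{Theorem \ref{t:stop}}
By Fatou's lemma it suffices to treat bounded rules. Backward induction shows that the best reward among rules with $K\le n$ is the same for every permitted filtration. So we may use the natural one, and $\tau=s_K$ is then a stopping time of $R$.

Let first $x=0$, and take the right-continuous version of \eqref{eq:g}. We have $g(0)>0$ because $\tau\ge s_1$, and $g(\infty)=0$ because $\E\tau<\infty$.

Fix $0\le\ell<w$ and consider the maximal subintervals of $[0,\tau)$ on which $R\ge\ell$. Each of them starts with a visit to $\ell$, since $R$ has no upward jumps. Each jump at a time $t\le\tau$ with $R_t<\ell<R_{t-}\le w$ ends one of them. If $R_{\tau-}>w$, the last one does not end in this way. Hence
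\[
I_{\{R_{\tau-}>w\}}+\#\{t\le\tau:R_t<\ell<R_{t-}\le w\}\le\#\{t<\tau:R_t=\ell\}.
\]
Since $R$ has slope $p$ between jumps, the right side has expectation $pg(\ell)$ for almost every $\ell$. By the compensation formula, the second term on the left has expectation $\int_\ell^wg(z)\bar\Pi(z-\ell)\,dz$. Using $p=\int\bar\Pi$, we get
\[
\Prob_0(R_{\tau-}>w)\le\int_0^\infty\bar\Pi(y)\Big[g(\ell)-g(\ell+y)I_{\{\ell+y<w\}}\Big]dy .
\]
By right-continuity this holds for every $\ell\in[0,w)$. Insert the level $\ell(w)$ that Lemma \ref{l:e} gives for $f=pg$, and integrate over $w$. The integrand is non-negative, so Tonelli's theorem yields
\[
\E_0R_{\tau-}\le\frac ep\int_0^\infty y\,\bar\Pi(y)\,dy=\frac{eS}p .
\]
This proves the case $x=0$, for unbounded rules as well.

For $x>0$, start at $0$ and wait until $R$ either reaches $x$ or is ruined. In the first case apply the given rule from then on, and in the second case stop. By \eqref{eq:exit}, this rule earns at least $\E_xR_{s_K-}/(pW(x))$. By the case $x=0$, it earns at most $eS/p$. \eop

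\pf{Theorem \ref{t:sharp}}
For a threshold rule, $\tau=s_K$ and measurable $F\ge0$, the compensation formula gives
\begin{equation}\label{eq:comp}
\E_0F(R_{\tau-},\xi_K)=\int\Pi(dy)\int_0^{\psi(y)}g(z)F(z,y)\,dz .
\end{equation}
For $K=K_0$ we have $\psi(y)=y$ and $g=1/p$, which proves (1).

For (2), only a lower bound remains to be shown. Here $p=1/(1+\alpha)$ and $S=1/(\alpha(1+\alpha))$. The second moment of $\Pi$ is spread over many scales, and we use a different threshold on each.

\emph{Step 1: the rule.} Let $a:[0,1]\to[1,\infty)$ be continuous and equal to $1$ near both endpoints. Put $a_i=a(i/n)$, with $n$ so large that $(a_i-1)^2<i-1$ for $2\le i<n$. Define
\[
y_i=(1-i/n)^{-1/\alpha}\quad(1\le i<n),\qquad J_i=[y_{i-1}/\alpha,\ \alpha y_i]\quad(2\le i<n).
\]
Until Step 3, limits are taken as $\alpha\downarrow0$ with $a$ and $n$ fixed. For small $\alpha$ the intervals $J_i$ are non-empty and disjoint, and $\alpha a_i\le1$. Let $\psi(y)=a_iy$ on $J_i$ and $\psi(y)=y$ elsewhere. Direct integration gives
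\begin{equation}\label{eq:par}
\frac1S\int_{J_i}y^2\,\Pi(dy)\to\frac2n,\qquad y_i\int_{y_i/\alpha}^\infty y\,\Pi(dy)\le2\alpha,
\end{equation}
and $\int(y\wedge y_i)\bar\Pi(y)\,dy=S\big(1-(1+y_i)^{-\alpha}\big)\ge Si/n$. Capping the increments of a renewal process at $y_i$ increases its renewal function. So Wald's identity yields
\begin{equation}\label{eq:wald}
W(u)\le\frac{n\,(u+y_i)}{i\,S},\qquad u\ge0,\quad 1\le i<n .
\end{equation}

\emph{Step 2: the occupation density.} Put $\Gamma_i=pg(y_i)$ and $\Delta_j=p\,\E[W(R_\tau);\xi_K\in J_j]$. If $\xi_K\in J_j$, then $R_\tau<y_j$. If $\xi_K$ lies in none of the $J_j$, then $R_\tau<0$. Thus \eqref{eq:g} gives
\[
\Gamma_i=1-\sum_{2\le j\le i}\Delta_j-\sum_{j>i}p\,\E\big[W(R_\tau)-W(R_\tau-y_i);\xi_K\in J_j\big].
\]
We have $\int_0^c\big(W(u)-W(u-y_i)\big)du\le y_iW(c)$ and $pg\le1$. By \eqref{eq:comp}, the last sum is therefore at most
\[
\sum_{j>i}y_i\int_{J_j}W\big((a_j-1)y\big)\,\Pi(dy)\le\frac{n\max a}{S}\;y_i\int_{y_i/\alpha}^\infty y\,\Pi(dy)\to0,
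\]
where we used \eqref{eq:wald} with index $1$ and then \eqref{eq:par}. Hence $\Gamma_1\to1$ and $\Gamma_i=\Gamma_{i-1}-\Delta_i+o(1)$.

On $J_i$ we have $y_{i-1}\le\alpha y$. So \eqref{eq:comp}, the monotonicity of $g$ and \eqref{eq:wald} with index $i-1$ give
\[
\Delta_i\le\frac{n\,\Gamma_{i-1}}{(i-1)S}\int_{J_i}\Pi(dy)\int_0^{(a_i-1)y}(u+\alpha y)\,du
=\Gamma_{i-1}\frac{(a_i-1)^2}{i-1}+o(1).
\]
By induction, $\liminf\Gamma_i\ge\prod_{j=2}^i\big(1-(a_j-1)^2/(j-1)\big)$.

\emph{Step 3: the reward.} On $J_i$ we have $a_iy\le y_i$. So \eqref{eq:comp} gives $p\,\E_0\xi_K\ge\sum_ia_i\Gamma_i\int_{J_i}y^2\,\Pi(dy)$, and
\[
\liminf_{\alpha\downarrow0}\frac pS\,\E_0\xi_K\ge\frac2n\sum_{i=2}^{n-1}a_i\prod_{j=2}^i\Big(1-\frac{(a_j-1)^2}{j-1}\Big).
\]
As $n\to\infty$, the right side tends to
\[
\mathcal I(a)=2\int_0^1a(s)\exp\Big(-\int_0^s\frac{(a(t)-1)^2}{t}\,dt\Big)ds .
\]
Substitute $s=we^{1-w}$ with $0<w<1$, and let $a^*(s)=1/(1-w)$. For this function the exponential factor equals $(1-w)e^w$, so
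\[
\mathcal I(a^*)=2\int_0^1e^w(1-w)e^{1-w}\,dw=e .
\]
There are functions $a\le a^*$ as in Step 1 that converge to $a^*$ on $(0,1)$. Their exponential factors are at least that of $a^*$, so Fatou's lemma gives $\liminf\mathcal I(a)\ge e$. This proves the limit.

Finally, $\liminf_j\E_0R_{s_{K\wedge j}-}=\liminf_j\E_0\xi_{K\wedge j}\ge\E_0\xi_K$, which gives the last assertion. \eop

\subsection{Proofs of Section \ref{s:ev}}\label{a:ev}

\pf{Theorem \ref{t:main}}
Let $\nu$ be the L\'evy measure of $A$, and use the notation of Section \ref{s:basic}, so that $v=\Vev$. Put $h=\varepsilon\delta/p$ and $\varrho=p/\varepsilon$. Then $\varrho h=\delta$.

\emph{Step 1: a centred claim process.} Let $P$ be an independent Poisson process of rate $q$, with first point $\zeta$. Fix a strategy $L$ and put $\sigma=\zeta\wedge\tau^L$. Then $\sigma>0$ and
\[
J(L;x,\lambda)=\E L_{\sigma-} .
\]
Let $(\mathcal H_t)$ be the right-continuous filtration that reveals $P$, reveals the claims due to $\lambda-\lb$ at time zero, and reveals the shot, claims and delays of each event when the event occurs. It contains the insurer's filtration, so $\sigma$ is a stopping time for it.

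The \emph{early loss} of an event is the sum of its claims with delay at most $h$. Let $\nu_h$ be the L\'evy measure of the early losses. Define $G_h,B_h,S_h,W_h$ from $\nu_h$ as $G,B,S_*,W_*$ were defined from $\nu$. Put
\[
C_t=B_hP_t+\sum_{\text{events up to }t}(\text{early loss})\wedge B_h .
\]
This is a compound Poisson process with respect to $(\mathcal H_t)$, with L\'evy tail $(q+\bar\nu_h)I_{[0,B_h)}$. So $pt-C_t$ is a centred process with constant $S_h$ and scale function $W_h$. Every early loss is fully paid within time $h$. Therefore
\begin{equation}\label{eq:dom}
X_t\le x+pt-C_{(t-h)^+},\qquad t<\zeta .
\end{equation}

\emph{Step 2: replacing the delays by a queue.} Feed the work $C$ into an initially empty queue with service speed $\varrho$. The work completed by time $t$ is
\[
D_t=\inf_{0\le s\le t}\{C_s+\varrho(t-s)\}\le C_{(t-h)^+}+\delta .
\]
By \eqref{eq:dom}, the continuous process $\widehat X_t=x+\delta+pt-D_t$ satisfies
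\begin{equation}\label{eq:hat}
\widehat X_t\ge X_t\ge L_t\ge0,\qquad t<\sigma .
\end{equation}
It rises at rate $p$ during idle periods and falls at rate $\varrho-p$ during busy periods.

The queue is of type M/G/1 with load $\varepsilon$. Its idle periods $\iota_i$ are i.i.d.\ exponential with the jump rate of $C$, and its busy periods $\Theta_i$ are i.i.d.\ and independent of them. If $\xi$ denotes a jump of $C$, then \cite[Sec.~5.8]{Kle}
\[
\E\Theta_1=\frac{\E\xi}{\varrho(1-\varepsilon)},\qquad \E\Theta_1^2=\frac{\E\xi^2}{\varrho^2(1-\varepsilon)^3}.
\]
Collapse each busy period to a single jump. This gives a process $R$ started at $x+\delta$, with premium rate $p$, interarrival times $\iota_i$ and jumps $(\varrho-p)\Theta_i$. Since $\varrho-p=\varrho(1-\varepsilon)$, the process $R$ is centred, with constant
\[
\widehat S=\frac{S_h}{1-\varepsilon}.
\]
Its scale function satisfies $\widehat W\le W_h$. Indeed, $D\le C$. So whenever $pt-C_t$ reaches a level before becoming negative, $pt-D_t$ does too, and the claim follows from \eqref{eq:exit}.

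\emph{Step 3: the stopping rule.} Let $c_i$ be the end of the $i$-th busy period, and let $\mathcal G_i=\mathcal H_{c_i}$. The later idle and busy periods are independent of $\mathcal G_i$, and $K=\min\{i\ge1:c_i\ge\sigma\}$ is a $(\mathcal G_i)$-stopping time. For $i<K$ we have $R_{s_i}=\widehat X_{c_i}\ge0$ by \eqref{eq:hat}. Hence $K\le K_0$.

The maximum of $\widehat X$ over the $K$-th idle and busy period is $R_{s_K-}$. So \eqref{eq:hat} gives $L_{\sigma-}\le\widehat X_\sigma\le R_{s_K-}$, and Theorem \ref{t:stop} yields
\begin{equation}\label{eq:J}
J(L;x,\lambda)\le\frac{e}{1-\varepsilon}\,S_h\,W_h(x+\delta).
\end{equation}

\emph{Step 4: restoring the late claims.} We have $\bar\nu_h\le\bar\nu$ and $\int(\bar\nu-\bar\nu_h)\le me^{-dh}$. Thus $0\le G-G_h\le me^{-dh}$. The functions $pW_h$ and $pW_*$ are the renewal functions of the distribution functions $1\wedge(G_h/p)\le1\wedge(G/p)$. Hence $W_h\le W_*$.

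Moreover, $S_h=\int_0^\infty(p-G_h)^+dy$ and $S_*=\int_0^\infty(p-G)^+dy$. Using $B_h\le p/q$ and \eqref{eq:G}, we get
\[
S_h-S_*\le\frac{pm}{q}e^{-dh},\qquad S_*\ge\frac{\mu^2}{2q}.
\]
So $S_h/S_*\le1+2(1+\eta)\eta^{-2}e^{-dh}\le1+\varepsilon$ by the choice of $h$. Together with Proposition \ref{p:low}, this gives $S_hW_h\le(1+\varepsilon)\Vev$. Inserting this in \eqref{eq:J} finishes the proof. \eop

\pf{Corollary \ref{c:main}}
In the event model one can pay nothing for a time $\delta/p$, during which no event occurs with probability $e^{-(\lb+\beta)\delta/p}$. So
\[
\Vev(x+\delta)\le e^{(q+\lb+\beta)\delta/p}\,\Vev(x).
\]
Apply Theorem \ref{t:main}, let $d\to\infty$ and then let $\varepsilon\to0$. \eop

\subsection{Proofs of Section \ref{s:ex}}\label{a:ex}

\pf{Theorem \ref{t:ex}}
We may assume $\gamma<1$. By Theorem \ref{t:sharp}(2), there are a centred process $R$ with $R_0=0$, jump rate $1$, Pareto jumps $\xi_i$ and premium rate $p_0$, and a threshold rule $K$, such that $\E\xi_K>(e-\gamma/2)S/p_0$. For $T>0$ put $\rho=s_K\wedge T$. Optional stopping gives $\E R_{\rho-}=\E[\xi_K;s_K\le T]$. Choose first $T$ and then $q$ so that
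\begin{equation}\label{eq:choice}
e^{-qT}\,\E R_{\rho-}>(e-\gamma/2)\,S/p_0 .
\end{equation}

Now let $T_i=s_i$ and $Z_i=n\xi_i$, and let the claims be exponential with mean $1/n$. Then $m=p_0+1/n$, so $p>p_0$. The insurer observes $(T_i,\xi_i)$ through the intensity. It can therefore pay nothing before $\rho$ and pay its whole surplus at $\rho$, if it is not yet ruined. Claims never arrive before their event, and the claims of a catastrophe at time $\rho$ arrive strictly later. So for all $d$ and $\eta$,
\begin{equation}\label{eq:lowV}
V(0,\lb)\ge e^{-qT}\,\E\big[\,p_0\rho-A_{\rho-}\,;\ p_0t-A_t\ge0\text{ for all }t<\rho\,\big].
\end{equation}
The right side depends on neither $d$ nor $\eta$.

Given $\xi_i$, the loss of catastrophe $i$ has mean $\xi_i$ and variance $2\xi_i/n$. The baseline claims up to $T$ have total mean $T/n$. Hence $\sup_{t\le T}|p_0t-A_t-R_t|\to0$ in probability as $n\to\infty$. Before the first event $A$ vanishes. From the first event until just before $\rho$, the process $R$ is almost surely bounded away from zero. So the probability of the condition in \eqref{eq:lowV} tends to one. By Fatou's lemma and \eqref{eq:choice}, for all large $n$,
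\[
V(0,\lb)>(e-\gamma/2)\,S/p_0\qquad\text{for all }d,\eta>0 .
\]

It remains to bound $\Vev(0)$. The Pareto law of $Z_1$ is a mixture of exponential laws. For exponential $Z_1$ the number of claims is geometric, so the event loss is a mixture of an atom at zero and an exponential law. Therefore $\bar\nu$ is completely monotone. Also $\frac12\int y^2\,\nu(dy)=S+p_0/n+1/n^2$. By \eqref{eq:up},
\[
\Vev(0)\le\frac1{p_0}\Big(S+\frac{p_0}n+\frac1{n^2}+\frac{\eta^2m^2}{q}\Big).
\]
Taking $n$ large and $\eta$ small proves the first statement. For the second, repeat the argument with exponential $\xi_i$ and $K=K_0$, using Theorem \ref{t:sharp}(1). \eop

\pf{Theorem \ref{t:bar}}
Let $X^{\rm ev}_t=pt-A_t$, and let $M$ and $M^{\rm ev}$ be the running suprema of $X$ and $X^{\rm ev}$. Fix $T,h>0$. Let $\Omega_d$ be the set of outcomes in which all claims of events in $[0,T]$ have delay at most $h$. Then $\Prob(\Omega_d^c)\le\beta T\,\E Z_1\,e^{-dh}\to0$. On $\Omega_d$ we have, for $t\le T$,
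\begin{equation}\label{eq:sand}
X^{\rm ev}_t\le X_t\le X^{\rm ev}_{(t-h)^+}+ph,\qquad M^{\rm ev}_t\le M_t\le M^{\rm ev}_{(t-h)^+}+ph .
\end{equation}
All dividend processes below are continuous and bounded by $pt$. So payments after $T$ or outside $\Omega_d$ contribute at most
\[
r=e^{-qT}(pT+p/q)+\Prob(\Omega_d^c)\,p/q
\]
to their values. We also use $\int_0^te^{-qs}dL_s=e^{-qt}L_t+q\int_0^te^{-qs}L_s\,ds$. By this identity, an inequality $L\le L'+ph$ on $[0,t]$ carries over to the discounted payments on $[0,t]$.

Fix $b\ge0$ and put $L^{\rm ev}=(M^{\rm ev}-b)^+$. We argue on $\Omega_d$ and up to time $T$.

First use the barrier $b+ph$ in the shot-noise model. By \eqref{eq:sand}, $L^{\rm ev}-ph\le L^{b+ph}\le L^{\rm ev}$ and $X-L^{b+ph}\ge X^{\rm ev}-L^{\rm ev}$. So ruin comes no earlier than in the event model. By (C3),
\[
\Vbar\ge\Vev(0)-ph-r .
\]

Next use the barrier $b$ in the shot-noise model, and pay $L^{\rm ev}$ in the event model with initial capital $ph$. By \eqref{eq:sand}, $L^{\rm ev}_t\le L^b_t\le L^{\rm ev}_{(t-h)^+}+ph$. If the shot-noise insurer is not yet ruined at a time $t\ge h$, then
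\[
ph+X^{\rm ev}_{t-h}-L^{\rm ev}_{t-h}\ge X_t-L^b_t\ge0 .
\]
So the event insurer is solvent up to $t-h$ and has paid $L^{\rm ev}_{t-h}$. Since $b$ is arbitrary,
\[
\Vbar\le\Vev(ph)+ph+r .
\]

Let $d\to\infty$, then $T\to\infty$ and $h\to0$. As $\Vev$ is continuous, $\Vbar\to\Vev(0)$. The other two statements now follow from Corollary \ref{c:main} and Theorem \ref{t:ex}. \eop

\end{document}
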